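# Exact minimax risk for testing the shape of small changes in the mean of an AR(p) process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segmentation after decorrelation treats an abrupt change in the mean of an autoregression as if the mean relaxed gradually to its new level. We determine when the data can reveal this substitution and, more generally, when two shapes of change can be told apart. The noise is a Gaussian AR($p$) process, the jumps $d_1,\dots,d_m$ tend to zero, and their locations are unknown but far enough apart for every change to be detected. For any two fixed, exponentially decaying transition profiles that are not shifts of each other, we find the exact limit of the minimax testing risk. It is governed by $\sum d_k^6$ if the transfer functions have different moduli, and by $\sum d_k^8$ if they differ only in phase. The second case includes deciding whether the autoregression runs forward or backward in time. The lower bound holds when only the locations are unknown. It is approached by tests that know neither the jumps, nor their number, nor the autoregression parameters. For profiles drawn at random from finite lists, the same formula holds under a spacing condition that strengthens with the exponent, and every even exponent from 6 on occurs.

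## 1 Introduction

Long series with many shifts in the mean and correlated noise arise in genomics, geodesy and climatology. Nanopore sequencing is a recent example (Liu et al., 2025). When the noise is autoregressive, a shift can enter the model in two classical ways (Fox, 1972; Box and Tiao, 1975):

- It is added to the observations. The mean then changes abruptly.
- It is added to the recursion. The mean then relaxes gradually to its new level.

Chakar (2015), like Chakar et al. (2017) for $p=1$, segments the first model with the likelihood of the second, which dynamic programming can maximize after decorrelation. For a fixed number of changes of fixed size, the rates of convergence are the same in both models (Chakar, 2015, Propositions 3.1 and 3.2). The argument rests on a bound for the distance between the two decorrelated means. That distance is of order $(\sum d_k^2)^{1/2}$, so it is unbounded when the changes are numerous enough. We ask how far the two models nevertheless remain interchangeable.

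Let $B$ be the backshift operator, $\Phi=(\phi_1,\dots,\phi_p)$, and suppose that $A(z)=1-\sum_j\phi_jz^j$ has no zero in $|z|\le1$. The noise is the stationary solution of $A(B)\eta=\sigma\xi$, where the $\xi_i$ are independent $\mathcal N(0,1)$ variables. We write $f(\omega)=\sigma^2/|A(e^{\mathrm i\omega})|^2$.

A *profile* is a real sequence $(\theta_j)_{j\in\mathbb Z}$ that decays exponentially and sums to 1. Its transfer function is $\Theta(\omega)=\sum_j\theta_je^{\mathrm ij\omega}$, and its step response is $G_i=\sum_{j<i}\theta_j$. We observe

$$y_i=\mu_0+\sum_{k=1}^m d_k\,G^{(k)}_{i-t_k}+\eta_i,\qquad 1\le i\le n, \tag{1}$$

where $G^{(k)}$ is the step response of the $k$th change. The locations belong to

$$\mathcal A_{n,m}=\{\boldsymbol t:\ t_0=0,\ t_{m+1}=n,\ t_k-t_{k-1}\ge\Delta_n\text{ for }1\le k\le m+1\},$$

with $\Delta_n$ an integer. The *abrupt*, *gradual* and *reversed* profiles are given by

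$$\Theta^{\rm ab}=1,\qquad \Theta^{\rm gr}(\omega)=\frac{A(1)}{A(e^{\mathrm i\omega})},\qquad \Theta^{\rm rev}(\omega)=\frac{A(1)}{A(e^{-\mathrm i\omega})}. \tag{2}$$

The first two give the two models above. The third gives the gradual model with the recursion run backward in time. The Gaussian noise is reversible, so only the changes carry information on this direction.

Our aim is the exact asymptotic minimax risk for testing one profile against another. With known locations, the relevant quantity is $\sum d_k^2$. We shall prove that for small, well separated changes at unknown locations it is either $\sum d_k^6$ or $\sum d_k^8$, and we compute the constants. Abrupt against gradual belongs to the first case, and gradual against reversed to the second.

The closest earlier results concern multi-reference alignment, where one observes randomly shifted copies of a signal of small norm $\delta$. There the divergence between two signals has order $\delta^{2r}$, where $r$ is the order of the first shift-invariant moment at which they differ (Bandeira et al., 2020; Abbe et al., 2018, Lemma III.3). Abraham et al. (2025) study copies placed in one long record, and Balanov et al. (2026) study general weak-signal latent-variable models. We borrow from this literature the idea of comparing invariant moments.

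Its expansions do not apply to a step. Translates of a small step can be arbitrarily far apart, and here every change is detected and roughly located. The posterior law of a location therefore stays far from its prior. We show that its whole effect is an extra factor $\delta^2/6$, where $\delta$ is now the standardized jump.

Section 2 states the lower bound and Section 3 the matching upper bound. Section 4 gives the exponents and some explicit constants. The proofs are in Section 5.

## 2 Lower bound on the risk of any test

We allow the profile to vary from one change to the next. Let $\Pi_0$ and $\Pi_1$ be two probability laws, each carried by finitely many profiles. Under the hypothesis $H_\iota$, $\iota\in\{0,1\}$, the $m$ profiles are independent with law $\Pi_\iota$, and independent of $\eta$. Point masses correspond to a common shape. The risk of a possibly randomized test $\psi$ is

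$$\mathcal R_n(\psi)=\sup_{\boldsymbol t\in\mathcal A_{n,m}}\mathbb E_{H_0,\boldsymbol t}\,\psi+\sup_{\boldsymbol t\in\mathcal A_{n,m}}\mathbb E_{H_1,\boldsymbol t}(1-\psi).$$

Write $\Pi_\iota[\cdot]$ for the average over the profile, and $\Pi=\Pi_1-\Pi_0$. Let $\Omega_l$ be the group of $\omega\in(\mathbb R/2\pi\mathbb Z)^l$ with $\omega_1+\dots+\omega_l=0$, equipped with its uniform probability. Set

$$D_l(\omega)=\Pi\big[\Theta(\omega_1)\cdots\Theta(\omega_l)\big],\qquad\omega\in\Omega_l .$$

The *order* of the problem is the least $r\ge2$ such that $D_r\not\equiv0$. We assume that it is finite and define

$$J=\frac1{6\,r!\,f(0)}\int_{\Omega_r}\frac{|D_r(\omega)|^2}{\prod_{j=1}^r|1-e^{\mathrm i\omega_j}|^2f(\omega_j)}\,d\omega . \tag{3}$$

Lemma 5.1 shows that $0<J<\infty$.

The parameters $\Phi,\sigma,\Pi_0,\Pi_1$ are fixed, while $m,\mu_0$ and the $d_k$ depend on $n$. With $0<\underline d\le\min_k|d_k|$, we assume that

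$$\max_k|d_k|\to0,\qquad 2(m+1)\Delta_n\le n,\qquad \frac{\Delta_n\,\underline d^{\,\max(2,r-1)}}{\log n}\to\infty . \tag{4}$$

For $r\le3$, the last requirement is the usual sufficient condition for detecting all the changes. Let $Q(x)=\mathbb P(\mathcal N(0,1)>x)$.

**Proposition 2.1.** *Assume (4), and that $J\sum_kd_k^{2r+2}\to s^2$ with $0\le s<\infty$. Then*

$$\liminf_{n\to\infty}\ \inf_\psi\mathcal R_n(\psi)\ \ge\ 2Q(s/2),$$

*even if the tests may depend on $\Phi,\sigma,m,\mu_0$ and $d_1,\dots,d_m$.*

The proof is in Section 5.1.

*Remark 2.1.* For $s=0$, the proof gives two priors on $\mathcal A_{n,m}$ under which the laws of the whole series merge in total variation. Any guarantee on the estimated number of changes or levels that holds with probability tending to one, uniformly in $\boldsymbol t$, under one hypothesis therefore holds under the other on average over its prior.

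## 3 A test that attains the bound

The test uses $p,r,\Delta_n,\underline d$ and the two hypotheses. Each profile in the hypotheses is either a known sequence or one of the functions of $\Phi$ in (2).

For a tensor $a$ of order $l$, let $I_l(a)$ be the associated Hermite polynomial. It is linear in $a$, depends only on the symmetrization of $a$, and satisfies

$$I_l(z^{\otimes l})(x)=\|z\|^l\,\mathrm{He}_l(\langle z,x\rangle/\|z\|),$$

where $\mathrm{He}_l$ is the monic Hermite polynomial for $\mathcal N(0,1)$. Let $g=A(B)G/A(1)$ be the decorrelated step response of a profile.

Fix an integer $b$. Let $P$ restrict a sequence to $\{1,\dots,b\}$ and subtract its average there. Put

$$a_\iota=\sum_{t\in\mathbb Z}\Pi_\iota\big[(PB^tg)^{\otimes r}\big],\qquad a=a_1-a_0 . \tag{5}$$

With $W$ a two-sided standard Brownian motion, put also

$$Z(x)=e^{W(x)-|x|/2},\qquad\rho(x)=Z(x)\Big/\int_{\mathbb R}Z,\qquad\alpha_b=\mathbb E\min(\rho(0),b).$$

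Choose integers $V,\ell$ with $\underline d^{-2}\log n\ll V\ll\ell\ll\Delta_n$. The test $\psi_{n,b}$ has four steps.

1. *Screening.* Tile $\mathbb Z$ periodically, with a uniform random phase, by a pilot, a gap, a window and a gap, of lengths $V,V,\ell,V$. Keep the windows whose two neighbouring pilots lie in $[1,n]$. For window $j$, let $\hat d_j$ be the right pilot mean minus the left one, and let $\hat\mu_j$ be their half-sum. Call the window *active* if $|\hat d_j|>\underline d/2$.

2. *Noise parameters.* For $0\le l\le p$, estimate the autocovariance at lag $l$ by averaging $\frac12(y_i-y_{i+V})(y_{i+l}-y_{i+l+V})$ over the $i$ for which all four indices lie in one inactive window. The Yule–Walker equations give $\hat A$ and $\hat\sigma$; accept $H_0$ if they do not define a causal model. Using $\hat A$ in (5) gives $\hat a_0,\hat a_1,\hat a$. Set $\hat\delta_j=\hat d_j\hat A(1)/\hat\sigma$.

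3. *Weights.* On each active window, less its first $p$ points, compute $w=\hat A(B)(y-\hat\mu_j)/\hat\sigma$. Cut it into blocks of length $b$ with an independent uniform offset, discarding incomplete blocks. For a block $\mathcal C$, let $S_{\mathcal C}$ be the sum of $w$ over the blocks to its right in that window. With $\mathcal C'$ running over the blocks of the window, set
$$\hat\rho_{\mathcal C}=\min\Big\{b,\ \frac{\exp(\hat\delta_jS_{\mathcal C})}{b\hat\delta_j^2\sum_{\mathcal C'}\exp(\hat\delta_jS_{\mathcal C'})}\Big\}.$$

4. *Decision.* Summing over the active windows and their blocks, reject $H_0$ if
$$T_n:=\sum_j\hat\delta_j^{\,r+2}\sum_{\mathcal C}\hat\rho_{\mathcal C}\,I_r(\hat a)(w_{\mathcal C})\ >\ \frac{\alpha_b}{2b}\langle\hat a,\hat a_0+\hat a_1\rangle\sum_j\hat\delta_j^{\,2r+2}. \tag{6}$$

The weights depend only on block sums, and the polynomials only on deviations from block means. For Gaussian white noise these are independent, which avoids the bias of using the same data to locate a change and to examine it.

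**Proposition 3.1.** *Assume (4), with the exponent $\max(2,r-1)$ replaced by 2, and that $J\sum_kd_k^{2r+2}\to s^2$ with $0<s\le\infty$. Then*

$$\limsup_{b\to\infty}\ \limsup_{n\to\infty}\ \mathcal R_n(\psi_{n,b})\le2Q(s/2).$$

The proof is in Section 5.2. A constant test has risk 1, so Propositions 2.1 and 3.1 together give, under (4) and for every $s\in[0,\infty]$,

$$J\sum_{k=1}^md_k^{2r+2}\to s^2\quad\Longrightarrow\quad\inf_\psi\mathcal R_n(\psi)\to2Q(s/2). \tag{7}$$

## 4 Exponents and constants

### 4.1 Possible orders

**Proposition 4.1.**

*(i) Let $\Pi_0,\Pi_1$ be point masses at two profiles that are not integer shifts of each other. Then $r=2$ if $|\Theta_0|\not\equiv|\Theta_1|$, and $r=3$ otherwise.*

*(ii) For random profiles, every order $r\ge2$ occurs.*

Under (4), the condition $\sum d_k^8\to\infty$ thus suffices to separate any two common shapes, and it is necessary when they differ only in phase. For $r\ge4$ we do not know whether the stronger spacing condition in (4) is needed.

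### 4.2 Abrupt, gradual and reversed changes

**Proposition 4.2.** *Let $\Phi\ne0$.*

*(i) For abrupt against gradual changes, $r=2$ and*

$$J=\frac{A(1)^2}{12\sigma^6}\int_{-\pi}^{\pi}\Big(\frac{|A(e^{\mathrm i\omega})|^2-A(1)^2}{|1-e^{\mathrm i\omega}|^2}\Big)^2\frac{d\omega}{2\pi}.$$

*For $p=1$ and $\phi=\phi_1$, this equals $\phi^2(1-\phi)^2/(12\sigma^6)$.*

*(ii) For gradual against reversed changes, $r=3$. For $p=1$,*

$$J=\frac{\phi^2(1-\phi)^4(1-\phi+\phi^2)}{36\,\sigma^8\,(1+\phi+\phi^2)}.$$

Both propositions are proved in Section 5.3.

*Remark 4.1.* Take $p=1$, $\phi=1/2$ and $|d_k|=\sigma/2$, and ask for both errors to be 5%, so that $s^2\approx10.8$. With known locations, about 170 changes separate abrupt from gradual. With unknown locations, (7) gives about $1.3\cdot10^5$ changes, and about $1.5\cdot10^7$ for the direction of time. These last two figures are values of the limit formula, not finite-sample bounds.

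## 5 Proofs

### 5.1 Proof of Proposition 2.1

We first fix some notation. Let $\delta_k=d_k/\sqrt{f(0)}=d_kA(1)/\sigma$. Let $h_i=\mathbf 1_{i\ge1}$ be the unit step, $v=Bh-h$, and $u=g-h$.

A tensor indexed by $\mathbb Z^l$ is *local* if its entries decay exponentially; $u$ and $v$ are local. The operator $B$ shifts all the indices of a tensor at once. For a local tensor $e$, let $\bar e=\sum_tB^te$, and let $e^\wedge$ be its Fourier transform. The restriction of $e^\wedge$ to $\Omega_l$ has Fourier coefficients $\bar e(0,i_2,\dots,i_l)$. Hence

$$\bar e=0\iff e^\wedge=0\text{ on }\Omega_l,\qquad\sum_t\langle e,B^te\rangle=\sum_{i_2,\dots,i_l}\bar e(0,i_2,\dots,i_l)^2=\int_{\Omega_l}|e^\wedge|^2. \tag{8}$$

If $\bar e=0$, then $e=Bc-c$ with $c=-\sum_{t\ge0}B^te=\sum_{t<0}B^te$. This $c$ is local: use the first sum where $i_1\le0$ and the second where $i_1>0$.

We use the following standard facts (Janson, 1997). Here $e$ is symmetric and summable, $2\le\nu<\infty$, and $\mathcal E(z)(x)=\exp(\langle z,x\rangle-\|z\|^2/2)$.

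- $\mathcal E(z)=\sum_lI_l(z^{\otimes l})/l!$, and $\partial_iI_l(e)=l\,I_{l-1}(e(i,\cdot))$.
- $\mathbb E I_l(e)(\xi+z)=\langle e,z^{\otimes l}\rangle$, and $\mathbb EI_l(e)(\xi)^2=l!\|e\|^2$.
- $\|I_l(e)(\xi)\|_\nu\le(\nu-1)^{l/2}\sqrt{l!}\,\|e\|$, and $\|I_l(e)(\xi+z)\|_2\le C_l\|e\|_1$ if $\|z\|_\infty\le1$.
- $\mathbb E[I_l(e)(\xi)F(\xi)]=\sum_{\mathbf i}e(\mathbf i)\,\mathbb E\,\partial_{\mathbf i}F(\xi)$ for smooth $F$ with suitably integrable derivatives.

We also need a reference model with one change on the whole line. Let $\tau$ have law $q_t\propto e^{-\kappa|t|}$ on $\mathbb Z$, and let $w=\delta B^\tau h+\xi$, with $\xi$ independent of $\tau$. Denote the law of $w$ by $\mathbb P_*$. Put $\pi_t=\mathbb P(\tau=t\mid w)$ and $x_t=B^{-t}w-\delta h$. Then $x_\tau$ is standard Gaussian and independent of $\tau$. For a bounded sequence $\beta$, define

$$\mathcal K[\beta,R]=\mathbb E[\beta_\tau R(x_\tau)\mid w]=\sum_t\pi_t\beta_tR(x_t).$$

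By Jensen's inequality, $\|\mathcal K[\beta,R]\|_\nu\le\|\beta\|_\infty\|R(\xi)\|_\nu$.

The proposition follows from four lemmas, which we state first.

**Lemma 5.1.** *There are a real number $c_0$ and local symmetric tensors $c_1,\dots,c_{r-1},M$, of orders $1,\dots,r$, with the following property. With $\Gamma(x)=\sum_{l<r}\langle c_l,x^{\otimes l}\rangle$, the expansion*

$$\Pi[e^{\langle u,x\rangle}]-e^{\langle v,x\rangle}\Gamma(B^{-1}x)+\Gamma(x)=\sum_{l\ge0}\langle N_l,x^{\otimes l}\rangle \tag{9}$$

*in symmetric tensors has $N_l=0$ for $l<r$ and $N_r=M/r!$. Moreover, for every finitely supported $x$ with $\sum x_i=0$,*

$$\langle\bar M,x^{\otimes r}\rangle=\sum_t\Pi[\langle B^tg,x\rangle^r], \tag{10}$$

*and $K:=\sum_t\langle M,B^tM\rangle=6\,r!\,f(0)^{r+1}J$ is positive and finite.*

**Lemma 5.2.** *(i) $\mathbb E\rho(0)=1/6$, and $\mathbb E\int\rho(x)F(\rho(x))\,dx=\mathbb EF(\rho(0))$ for measurable $F\ge0$.*

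*(ii) Let $\mathcal X_n$ be arithmetic progressions with steps $\varepsilon_n\to0$, with $\inf\mathcal X_n\to-\infty$ and $\sup\mathcal X_n\to\infty$. Suppose that $|\lambda_n(x)-\log Z(x)|\le o(1)(1+|x|)$ on $\mathcal X_n$, with a deterministic $o(1)$. Then $\rho_n=e^{\lambda_n}/(\varepsilon_n\sum_{\mathcal X_n}e^{\lambda_n})$ satisfies $\sup_{\mathcal X_n}e^{|x|/4}|\rho_n-\rho|\to0$ in probability.*

**Lemma 5.3.** *Let $\delta\to0$ and $\kappa=o(\delta^2)$, and let $e$ be a fixed local symmetric tensor of order $l\ge1$. Then $\|\mathcal K[\beta,I_l(e)]\|_2\le C\|\beta\|_\infty|\delta|$. If $l\ge2$,*

$$\|\mathcal K[1,I_l(e)]\|_2^2=\frac{\delta^2}6\,l!\sum_t\langle e,B^te\rangle+o(\delta^2).$$

**Lemma 5.4.** *Let $\delta\to0$ and $\kappa=o(|\delta|^{\max(2,r-1)})$. Put $q^0=q$ and $q^1_t=q_t-c_0(q_{t-1}-q_t)$. Let $\mathbb P_\iota$ be the law of $\delta B^\tau g+\xi$, where $\tau\sim q^\iota$, the profile has law $\Pi_\iota$, and these and $\xi$ are independent. Then $X=d\mathbb P_1/d\mathbb P_0-1$ satisfies*

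$$\mathbb E_0X^2\sim\frac{K\delta^{2r+2}}{6\,r!},\qquad\mathbb E_0X^4=O(\delta^{4r}).$$

*Proof of Lemma 5.1.* For any choice of the $c_l$, we have $N_0=0$ and $N_l=N_l'-(Bc_l-c_l)$. Here $N_l'$ is local, symmetric and depends only on $c_0,\dots,c_{l-1}$. So we can make $N_l$ vanish whenever $\overline{N'_l}=0$. Since $N_1'=\Pi[u]-c_0v$ and $\sum v_i=-1$, the choice $c_0=-\sum_i\Pi[u_i]$ settles $l=1$.

Suppose that $N_1=\dots=N_{l-1}=0$, where $2\le l\le r$, and set $c_l=0$ for the moment. Take $x$ finitely supported and multiply (9) by $e^{\langle h,x\rangle}$. With $F(x)=e^{\langle h,x\rangle}\Gamma(x)$, the left side becomes $\Pi[e^{\langle g,x\rangle}]-F(B^{-1}x)+F(x)$. If $F_l$ is the part of $F$ of degree $l$, then

$$\langle N'_l,x^{\otimes l}\rangle=\Pi[\langle g,x\rangle^l]/l!-F_l(B^{-1}x)+F_l(x).$$

When $\sum x_i=0$, we have $\langle h,B^{-t}x\rangle=0$ for large $|t|$, so $F_l(B^{-t}x)\to0$ as $|t|\to\infty$. Replacing $x$ by $B^{-t}x$ and summing over $t$ gives

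$$l!\,\langle\overline{N'_l},x^{\otimes l}\rangle=\sum_t\Pi[\langle B^tg,x\rangle^l].$$

Polarize this identity and apply it to differences of consecutive coordinate vectors. By (8),

$$l!\,(N_l')^\wedge(\omega)\prod_j(1-e^{\mathrm i\omega_j})=D_l(\omega)\prod_j\frac{A(e^{\mathrm i\omega_j})}{A(1)},\qquad\omega\in\Omega_l .$$

If $l<r$, then $(N'_l)^\wedge$ vanishes on a dense subset of $\Omega_l$. Hence $\overline{N_l'}=0$ and the induction continues. If $l=r$, take $M=r!N_r'$, which gives (10). The value of $K$ follows from (8) and $|A(e^{\mathrm i\omega})/A(1)|^2=f(0)/f(\omega)$. It is finite because $M$ is local, and positive because $D_r\not\equiv0$. ∎

*Proof of Lemma 5.2.* (i) By Dufresne (1990), $\int_0^\infty Z$ has the law of $2/E$, with $E$ standard exponential. So $\rho(0)$ has the law of $E_1E_2/(2(E_1+E_2))$, with $E_1,E_2$ independent copies of $E$. The sum $E_1+E_2$ has mean 2 and is independent of the uniform variable $E_1/(E_1+E_2)$. Hence $\mathbb E\rho(0)=\int_0^1x(1-x)dx=1/6$.

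The second identity comes from a known change of measure (see Dieker and Yakir, 2014). By the Cameron–Martin formula, the law of $\rho(x+\cdot)$ under $Z(x)\cdot\mathbb P$ is the law of $\rho$ under $\mathbb P$. Since $\rho(x)=Z(x)\rho(0)$,

$$\mathbb E[\rho(x)F(\rho(x))]=\mathbb E[\rho(-x)F(\rho(0))].$$

Now integrate in $x$.

(ii) Almost surely, $Z$ is continuous and $Z(x)=O(e^{-2|x|/5})$. Thus $\sup e^{|x|/4}|e^{\lambda_n}-Z|\to0$, and the Riemann sums $\varepsilon_n\sum e^{\lambda_n}$ converge to $\int Z>0$. ∎

*Proof of Lemma 5.3.* We may assume that $\|\beta\|_\infty\le1$. Embedding the partial sums of the noise in a Brownian motion gives

$$\log(\pi_{\tau+t}/\pi_\tau)=\log Z(\delta^2t)+\log(q_{\tau+t}/q_\tau).$$

The last term is at most $\kappa|t|$ in absolute value. Let $N=\lceil\delta^{-2}\rceil$. Since $1/\pi_t\ge\sum_{j=1}^N\pi_{t+j}/\pi_t$, convexity gives

$$(N\pi_{\tau+t})^2\le\frac1N\sum_{j=1}^N(\pi_{\tau+t}/\pi_{\tau+t+j})^2 .$$

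Given $\tau$, each ratio is lognormal with parameters bounded uniformly in $t$ and $j$. With Lemma 5.2 and uniform integrability, we obtain

$$\sup_t\|\pi_{\tau+t}\|_2\le C\delta^2,\qquad\delta^{-2}\,\mathbb E\pi_{\tau+t}\to1/6\quad\text{for each }t. \tag{11}$$

As a function of $w$, $\pi_t$ satisfies $\partial_i\pi_t=\delta\pi_t(h_{i-t}-\sum_{t'}\pi_{t'}h_{i-t'})$. By induction,

$$|\partial_{i_1}\cdots\partial_{i_j}\pi_t|\le C_j|\delta|^j\pi_t. \tag{12}$$

Put $Y_t=I_l(e)(x_t)$ and $\mathcal D_t=\sum_{\mathbf i}(B^te)(\mathbf i)\partial_{\mathbf i}$. Gaussian integration by parts given $\tau$, which (12) justifies term by term, yields

$$\|\mathcal K[\beta,I_l(e)]\|_2^2=\sum_t\mathbb E[\beta_\tau\beta_t\,Y_\tau\pi_tY_t]=\sum_t\mathbb E[\beta_\tau\beta_t\,\mathcal D_\tau(\pi_tY_t)].$$

Expand by the Leibniz rule, and group the terms by the number $j$ of derivatives that fall on $\pi_t$.

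*Case $j=0$.* The contribution is $l!\sum_t\langle e,B^te\rangle\,\mathbb E[\beta_\tau\beta_{\tau+t}\pi_{\tau+t}]$. By (11), it is $O(\delta^2)$. For $\beta\equiv1$, dominated convergence gives the announced main term.

*Case $0<j<l$.* Let $\mathbf i,\mathbf i'$ run over $\mathbb Z^j$ and $\mathbf k$ over $\mathbb Z^{l-j}$. By (11), (12) and the Cauchy–Schwarz inequality, the contribution is at most

$$C|\delta|^{j+2}\sum_t\sum_{\mathbf i,\mathbf i',\mathbf k}|e(\mathbf i,\mathbf k)|\,|(B^te)(\mathbf i',\mathbf k)|\le C|\delta|^{3}\|e\|_1^2 .$$

The last inequality uses that $\mathbf k$ has at least one coordinate.

*Case $j=l$.* Put $F_t=\sum_{t'}\beta_{t'}\pi_{t'}(\mathcal D_{t'}\pi_t)/\pi_t$. Condition on $w$ twice and integrate by parts once more. The contribution equals

$$\mathbb E\sum_t\pi_t\beta_tY_tF_t=\mathbb E[\beta_\tau Y_\tau F_\tau]=\mathbb E[\beta_\tau\mathcal D_\tau F_\tau].$$

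By (12) and $\sum\pi_{t'}=1$, the derivatives of order $l$ of $F_t$ are uniformly $O(\delta^{2l})$. So this contribution is $O(\delta^2)$ for $l=1$, and $o(\delta^2)$ for $l\ge2$. ∎

*Proof of Lemma 5.4.* Let $\beta_t=q_{t-1}/q_t-1$, so that $\|\beta\|_\infty\le2\kappa$. For small $\kappa$, $q^1=(1-c_0\beta)q$ is a probability. The density of $\mathbb P_\iota$ with respect to $\mathbb P_*$ is

$$L_\iota=\mathcal K\big[q^\iota/q,\ \Pi_\iota[\mathcal E(\delta u)]\big].$$

Define $(UR)(x)=\mathcal E(\delta v)(x)\,R(B^{-1}(x-\delta v))$. We have $B^{-1}(x_t-\delta v)=x_{t+1}$ and $\pi_{t+1}/\pi_t=(q_{t+1}/q_t)\,\mathcal E(\delta v)(x_t)$. Shifting the summation index therefore gives

$$\mathcal K[1,UR-R]=\mathcal K[\beta,R]. \tag{13}$$

Also $U\mathcal E(z)=\mathcal E(Bz+\delta v)$. Comparing degrees in $z$ gives $UI_l(c)=\sum_j\delta^jI_{l+j}(Bc\otimes v^{\otimes j})/j!$. With $R=\sum_{l<r}\delta^lI_l(c_l)$, identity (9) thus becomes

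$$\Pi[\mathcal E(\delta u)]-(UR-R)=\sum_{l\ge r}\delta^lI_l(N_l).$$

Since $\|N_l\|\le C^l/l!$, the terms with $l\ge r+2$ sum to $O(|\delta|^{r+2})$ in every $L^\nu$. By (13), $Y=L_1-L_0$ satisfies

$$Y=\frac{\delta^r}{r!}\mathcal K[1,I_r(M)]+\delta^{r+1}\mathcal K[1,I_{r+1}(N_{r+1})]+\mathcal K\big[\beta,R-c_0\Pi_1[\mathcal E(\delta u)]\big]+O(|\delta|^{r+2}).$$

In the third term the constants cancel, and the argument is $\delta I_1(c_1-c_0\Pi_1[u])+O(\delta^2)$. This term is therefore $O(\kappa|\delta|)$ in every $L^\nu$, and $O(\kappa\delta^2)=o(|\delta|^{r+1})$ in $L^2$ by Lemma 5.3. Applying that lemma to the first two terms as well, we get

$$\|Y\|_2^2\sim\frac{K\delta^{2r+2}}{6\,r!},\qquad\|Y\|_\nu=O(|\delta|^r),$$

with norms taken under $\mathbb P_*$.

It remains to pass from $\mathbb P_*$ to $\mathbb P_0$. Jensen's inequality gives $\|L_0-1\|_\nu=O(|\delta|)$ and $\|1/L_0\|_\nu=O(1)$ for every $\nu$. Hence $\mathbb E_0X^4=\mathbb E_*[Y^4/L_0^3]=O(\delta^{4r})$. Finally $\mathbb E_0X^2=\mathbb E_*[Y^2/L_0]$, and $\|Y\|_3\le\|Y\|_2^{1/3}\|Y\|_4^{2/3}$ gives

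$$|\mathbb E_0X^2-\|Y\|_2^2|\le\|Y\|_2\|Y\|_3\|1/L_0-1\|_6=O(|\delta|^{2r+2+1/3}).\qquad∎$$

*Proof of Proposition 2.1.* Take $\kappa=4\log n/\Delta_n$. Let $w^{(1)},\dots,w^{(m)}$ be independent, where $w^{(k)}$ follows the law $\mathbb P_\iota$ of Lemma 5.4 with $\delta=\delta_k$ and location $\tau_k$. By (4), that lemma applies uniformly in $k$.

The likelihood ratio is $\prod(1+X_k)$. Under $H_0$ the $X_k$ are independent and centred. Since $K\delta_k^{2r+2}/(6\,r!)=Jd_k^{2r+2}$ and $4r>2r+2$,

$$\sum_k\mathbb E_0X_k^2\to s^2,\qquad\sum_k\mathbb E_0X_k^4\to0 .$$

It follows that $\sum X_k\to\mathcal N(0,s^2)$ in law, while $\sum X_k^2\to s^2$ and $\max|X_k|\to0$ in probability. The log-likelihood ratio thus converges in law to $\mathcal N(-s^2/2,s^2)$. The smallest sum of errors in this experiment is

$$\mathbb E_0\min\Big(1,\prod_k(1+X_k)\Big)\longrightarrow2Q(s/2).$$

We now generate model (1) from this experiment. Put $t_k=2k\Delta_n+\tau_k$. Under both hypotheses, with probability $1-O(m/n^2)$, all $|\tau_k|\le\Delta_n/2$, and then $\boldsymbol t\in\mathcal A_{n,m}$. For $i\in\mathbb Z$, let $k\in\{1,\dots,m\}$ minimize $|i-2k\Delta_n|$, and set

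$$w_i=\delta_1+\dots+\delta_{k-1}+w^{(k)}_{i-2k\Delta_n}.$$

Given the locations and profiles, $w$ has identity covariance. On the event above, its mean is within $O(me^{-c\Delta_n})=o(1)$ of $\sum_k\delta_kB^{t_k}g^{(k)}$ in $\ell^2$. So $\mu_0+\sigma A(B)^{-1}w$, restricted to $[1,n]$, is within $o(1)$ in total variation of a mixture of model (1) over $\mathcal A_{n,m}$. The map from $(w^{(k)})$ to this series is the same under both hypotheses. Hence $\mathcal R_n(\psi)\ge2Q(s/2)-o(1)$, uniformly in $\psi$. ∎

### 5.2 Proof of Proposition 3.1

Fix $b$, a hypothesis $H_\iota$ and any sequence of admissible locations. The sum $\Sigma_n=\sum_k\delta_k^{2r+2}$ tends to $6\,r!\,s^2/K>0$.

Call a change *good* if it lies in a window, at distance at least $V$ from both ends. Since the phase is uniform, a given change fails to be good with probability $O(V/\ell)$. By Markov's inequality,

$$\sum_{k\text{ not good}}\delta_k^{2r+2}=o_P(\Sigma_n). \tag{14}$$

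Let $\mathcal F$ be generated by the phase, the profiles, and the data on the pilots and inactive windows.

**Lemma 5.5.** *The tensor $a$ in (5) satisfies $\|a\|^2=bK+O(1)$ as $b\to\infty$.*

**Lemma 5.6.** *After a modification of the law of the data by $o(1)$ in total variation, the following hold on an event of $\mathcal F$ whose probability tends to one. All $o(1)$ terms are deterministic and uniform.*

*(i) Each active window $j$ is attached to one change $k$, and $|\hat\delta_j|\le C|\delta_k|$. A change is attached to at most two windows. A good change is attached to its own window only, and there $\hat\delta_j=\delta_k(1+o(1))$.*

*(ii) $\hat a_0=a_0+o(1)$ and $\hat a_1=a_1+o(1)$.*

*(iii) Given $\mathcal F$, on the active windows,*

$$w_i=\delta_k'\big(g^{(k)}_{i-t_k}-\tfrac12+\varrho_j\big)+\xi_i,$$

*with independent $\mathcal N(0,1)$ variables $\xi_i$. The numbers $\delta_k'=\delta_k(1+o(1))$ and $\varrho_j$ are $\mathcal F$-measurable, and $\varrho_j=o(1)$ for good changes.*

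*Proof of Lemma 5.5.* Let $\bar M_b$ be the restriction of $\bar M$ to $\{1,\dots,b\}^r$. By (10), $a=P^{\otimes r}\bar M_b$. The tensor $\bar M$ is shift invariant, and its entries decay exponentially in the diameter of their index set. By (8), $\|\bar M_b\|^2=bK+O(1)$. The $r$ centrings are commuting orthogonal projections, so

$$0\le\|\bar M_b\|^2-\|a\|^2\le\frac rb\sum_{i_2,\dots,i_r}\Big(\sum_{i_1}\bar M_b(i_1,\dots,i_r)\Big)^2=O(1),$$

where the last bound uses $r\ge2$. ∎

*Proof of Lemma 5.6.* We make two preliminary modifications. First replace each $G_i$ by $h_i$ for $|i|>V/3$. Then replace the noise on the pilots and windows by independent stationary copies. A causal Gaussian autoregression is absolutely regular with exponentially decaying coefficients (Mokkadem, 1988). The two modifications therefore cost $O(ne^{-cV})=o(1)$ in total variation.

With probability tending to one, all pilot means of the noise are $O(\sqrt{\log n/V})=o(\underline d)$. We work on this event. An active window then has a change within distance $3V$, which is unique because $\ell\ll\Delta_n$. Attach the window to it. As $G$ is bounded, $|\hat d_j|\le C|d_k|$. A change is within $3V$ of at most two windows, and a good change of only one.

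If change $k$ lies within $V/2$ of window $j$, then $\hat d_j=d_k+o(\underline d)$, so the window is active. Moreover $\hat\mu_j$ is within $o(\underline d)$ of the midpoint of the two adjacent levels. In particular, the mean is constant on every inactive window.

The active windows have total length at most $2m\ell=o(n)$, so each average in Step 2 has $(1-o(1))n$ terms. Condition on the phase, the profiles and the pilots. These averages then have bias $O(e^{-cV})$. Their variance is $O(1/n)$, because the Gaussian sequence $\eta_i-\eta_{i+V}$ has a spectral density bounded uniformly in $V$. Hence $(\hat\Phi,\hat\sigma)=(\Phi,\sigma)+O_P(n^{-1/2})$. This proves (i), and (ii) follows by continuity of (5) in $\Phi$.

Given $\mathcal F$, the vector $w$ on the active windows is Gaussian, of dimension at most $2m\ell$. Its covariance is block Toeplitz with symbol $\sigma^2|\hat A|^2/(\hat\sigma^2|A|^2)$, so its eigenvalues are uniformly $1+O_P(n^{-1/2})$. Its mean has the form in (iii), with $\delta_k'=d_k\hat A(1)/\hat\sigma$, except that each $g^{(k)}$ is perturbed by $O_P(n^{-1/2})$ in $\ell^2$. The Kullback–Leibler divergence from the law in (iii) is thus $O_P(m\ell/n)=o_P(1)$. Pinsker's inequality completes the proof. ∎

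*Proof of Proposition 3.1.* Take $b$ large enough that $a\ne0$, and work in the setting of Lemma 5.6. For an active window $j$ attached to change $k$, let $g_{\mathcal C}$ be the restriction of $B^{t_k}g^{(k)}$ to the block $\mathcal C$. Define

$$X_j=\sum_{\mathcal C}\hat\rho_{\mathcal C}\,\langle\hat a,(Pg_{\mathcal C})^{\otimes r}\rangle,\qquad X_j'=b\hat\delta_j^2\sum_{\mathcal C}\hat\rho_{\mathcal C}^2 .$$

Given $\mathcal F$, these pairs are independent and bounded by a constant depending on $b$.

Suppose that change $k$ is good and that $\mathcal C$ ends at $t_k+t$. Embed the partial sums of the noise in a Brownian motion. Up to a term that does not depend on $\mathcal C$,

$$\hat\delta_jS_{\mathcal C}=W(\hat\delta_j^2t)-\hat\delta_j\delta_k'\big(|t|/2+\varrho_jt+O(1)\big).$$

The points $\hat\delta_j^2t$ form a progression of step $b\hat\delta_j^2\to0$, which exhausts the line because $V\underline d^2\to\infty$. So Lemma 5.2(ii) applies for each offset. Averaging over the $b$ offsets and using bounded convergence, we find, uniformly over the good changes,

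$$\mathbb E[X_j\mid\mathcal F]=\frac{\alpha_b}b\sum_t\langle a,(PB^tg^{(k)})^{\otimes r}\rangle+o(1),\qquad\mathbb E[X_j'\mid\mathcal F]=\alpha_b'+o(1).$$

Here $\alpha_b'=\mathbb E\int\min(\rho,b)^2$, and $0<\alpha'_b\le\alpha_b$ by Lemma 5.2(i).

We have $\max_k\delta_k^{2r+2}=o(\Sigma_n)$. Apply Chebyshev's inequality, first given $\mathcal F$ and then to the independent profiles, and use (14) for the changes that are not good. This yields

$$\sum_j\hat\delta_j^{\,r+2}(\delta_k')^rX_j=\Big(\frac{\alpha_b}b\langle a,a_\iota\rangle+o_P(1)\Big)\Sigma_n,\qquad\sum_j\hat\delta_j^{\,2r+2}X_j'=(\alpha_b'+o_P(1))\Sigma_n. \tag{15}$$

Similarly, $\sum_j\hat\delta_j^{\,2r+2}=(1+o_P(1))\Sigma_n$.

Now condition also on the offsets and the block sums. This fixes all the weights. Since $\hat a=P^{\otimes r}\hat a$, the variable $I_r(\hat a)(w_{\mathcal C})$ depends only on $Pw_{\mathcal C}$, which is independent of the block sums. These variables are therefore conditionally independent. They have means $(\delta'_k)^r\langle\hat a,(Pg_{\mathcal C})^{\otimes r}\rangle$, variances $r!\|a\|^2+o(1)$ and bounded fourth moments. By (15), the conditional mean and variance of $T_n$ are

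$$\Big(\frac{\alpha_b}b\langle a,a_\iota\rangle+o_P(1)\Big)\Sigma_n\qquad\text{and}\qquad\Big(\frac{\alpha_b'}b\,r!\,\|a\|^2+o_P(1)\Big)\Sigma_n .$$

The coefficients $\hat\delta_j^{\,r+2}\hat\rho_{\mathcal C}$ tend to zero uniformly, so Lyapunov's central limit theorem applies conditionally.

The threshold in (6) lies on the correct side of the conditional mean, at distance $(\alpha_b\|a\|^2/(2b)+o_P(1))\Sigma_n$. The error probability thus tends to $Q(s_b/2)$, where

$$s_b^2=\frac{\alpha_b^2\|a\|^2}{\alpha_b'\,b\,r!}\lim_n\Sigma_n\ \ge\ 6\alpha_b\,\frac{\|a\|^2}{bK}\,s^2 .$$

This holds under either hypothesis and along any sequence of locations, so it holds for the suprema in $\mathcal R_n$. As $b\to\infty$, $6\alpha_b\to1$ by Lemma 5.2 and $\|a\|^2/(bK)\to1$ by Lemma 5.5. ∎

### 5.3 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* (i) We have $D_2(\omega,-\omega)=|\Theta_1(\omega)|^2-|\Theta_0(\omega)|^2$, so it remains to exclude $D_2\equiv D_3\equiv0$. This is the classical recovery of phase from the bispectrum (Lii and Rosenblatt, 1982). If both vanish, then near 0 the ratio $\chi=\Theta_1/\Theta_0$ satisfies $|\chi|=1$ and $\chi(\omega+\omega')=\chi(\omega)\chi(\omega')$. Hence $\Theta_1(\omega)=e^{\mathrm i\gamma\omega}\Theta_0(\omega)$ near 0 for some real $\gamma$, and on all of $\mathbb R$ by analyticity. Taking $\omega=2\pi$ shows that $\gamma$ is an integer, which is excluded.

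(ii) Take $\Theta(\omega)=1-x(1-e^{\mathrm i\omega})$. Under $\Pi_\iota$, let $x=j/r$ with probability $2^{1-r}\binom rj$, for $0\le j\le r$ with $j\equiv\iota\pmod 2$. Then $\Pi$ is a multiple of an $r$th finite difference in $x$. So $D_l\equiv0$ for $l<r$, and $D_r$ is a nonzero multiple of $\prod_j(1-e^{\mathrm i\omega_j})$. ∎

*Proof of Proposition 4.2.* (i) Since $\Phi\ne0$, $|A|$ is not constant on the unit circle, so $r=2$. Substituting (2) into (3) gives the formula. For $p=1$, the ratio in the integral is the constant $\phi$.

(ii) The two transfer functions have the same modulus. The gradual profile has infinite support in $[0,\infty)$ and the reversed one in $(-\infty,0]$, so neither is a shift of the other. Hence $r=3$.

Let $p=1$, $z_j=e^{\mathrm i\omega_j}$ and $F=\prod_{j=1}^3(1-\phi z_j)$. As $z_1z_2z_3=1$, expanding the product gives $F-\overline F=\phi(1+\phi)\prod_j(1-z_j)$. Since $|D_3|=(1-\phi)^3|F-\overline F|/|F|^2$,

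$$J=\frac{(1-\phi)^8\phi^2(1+\phi)^2}{36\,\sigma^8}\int_{\Omega_3}|F|^{-2},\qquad\int_{\Omega_3}|F|^{-2}=\sum_{t\in\mathbb Z}\Big(\frac{\phi^{|t|}}{1-\phi^2}\Big)^3=\frac{1+\phi^3}{(1-\phi^3)(1-\phi^2)^3}.$$

The stated value follows by simplification. ∎

## References

Abbe, E., Pereira, J. M. and Singer, A. (2018). Estimation in the group action channel. arXiv:1801.04366.

Abraham, K., Balanov, A., Bendory, T. and Esteve-Yagüe, C. (2025). Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. arXiv:2510.17775.

Balanov, A., Bendory, T. and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2, 25–75.

Box, G. E. P. and Tiao, G. C. (1975). Intervention analysis with applications to economic and environmental problems. *Journal of the American Statistical Association* 70, 70–79.

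Chakar, S. (2015). A robust approach for estimating change-points in the mean of an AR(p) process. arXiv:1509.00899.

Chakar, S., Lebarbier, É., Lévy-Leduc, C. and Robin, S. (2017). A robust approach for estimating change-points in the mean of an AR(1) process. *Bernoulli* 23, 1408–1447.

Dieker, A. B. and Yakir, B. (2014). On asymptotic constants in the theory of extremes for Gaussian processes. *Bernoulli* 20, 1600–1619.

Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. *Scandinavian Actuarial Journal*, 39–79.

Fox, A. J. (1972). Outliers in time series. *Journal of the Royal Statistical Society B* 34, 350–363.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lii, K. S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for nonGaussian linear processes. *Annals of Statistics* 10, 1195–1208.

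Liu, Z., Hao, N., Niu, Y. S., Xiao, H. and Ding, H. (2025). Autocorrelation test under frequent mean shifts. arXiv:2510.21047.

Mokkadem, A. (1988). Mixing properties of ARMA processes. *Stochastic Processes and their Applications* 29, 309–315.
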